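# The largest order of a maximizer over a convex semi-algebraic set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the relative boundary of a closed convex set is covered by finitely many hyperplanes and by algebraic hypersurfaces of degrees $d_1,\dots,d_m$. We determine the smallest $N$ such that every unique maximizer of a linear function over such a set has order $N$. This number does not depend on the dimension. For one hypersurface of degree $d$ it is $0!+1!+\dots+(d-1)!$, and in general it is at most $d_1!\cdots d_m!$. For conic programs, the degrees of the primal cone bound the order of unique primal solutions and of unique dual solutions. Without uniqueness, we obtain Hölder error bounds on bounded sets, with exponents that are optimal up to the factor $\max_j d_j$. No constraint qualification is assumed. The multiplicative constants depend on the instance.

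## 1 Order of maximizers

The order of a maximizer tells us how close a nearly optimal point must be to the solution. We ask how large it can be. Consider the conic program

$$(P)\qquad \max\ c^Tx\quad\text{s.t.}\quad B-\sum_{i=1}^n x_iA_i\in\mathcal K,$$

where $\mathcal K$ is a closed convex cone in a Euclidean space. More generally, consider the maximization of $c^Tx$ over a closed convex set $C\subseteq\mathbb R^n$.

**Definition 1.1.** [DJS15] A point $\bar x\in C$ is a *maximizer of order* $p>0$ if, for some $\kappa>0$, all $x\in C$ near $\bar x$ satisfy
$$c^T\bar x-c^Tx\ge\kappa\|x-\bar x\|^p .$$

Such a maximizer is unique and also has every larger order. The order enters the convergence rate of discretization methods, see [Sti01]. Dür, Jargalsaikhan and Still [DJS15] study the best case $p=1$. They also point out that the possible orders depend on the cone, that arbitrarily high orders occur in semidefinite and copositive programming, and that a unique maximizer may have no order. For specific classes of problems, the following is known.

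- In linear programming, uniqueness implies order 1, see [GLT95].
- For convex quadratic and second order cone constraints, the error bounds of [WP94, LS00] give a power of 2 whose exponent is bounded in terms of the number of constraints.
- In semidefinite programming (SDP) with $k\times k$ matrices, uniqueness implies order $2^{k-1}$ by Sturm's error bound [Stu00]. For recent work on this bound see [NLL26, Pat26].
- Over a compact convex semi-algebraic set, a generic $c$ gives order 2, see [BDL11]. For arbitrary $c$, effective Łojasiewicz inequalities give bounds that are exponential in $n$, see [Kol99, BM24]. So is the bound of [BLY14] for systems of convex polynomial inequalities.

In the first three cases the number of variables plays no role, and the proofs use the special form of the constraints. We show that convexity of the feasible set is enough to remove the dependence on $n$, and we find the best possible bound.

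**Definition 1.2.** A nonempty closed convex set $C$ has *type* $\mathbf d=(d_1,\dots,d_m)$ if its relative boundary is covered by finitely many hyperplanes of $\operatorname{aff}C$ and the zero sets of nonzero polynomials $f_1,\dots,f_m$ on $\operatorname{aff}C$ with $\deg f_j\le d_j$. Here the $d_j$ are positive integers, and $m=0$ is allowed.

A closed convex set that is described by sign conditions on polynomials of degrees $d_1,\dots,d_m$ and on any number of affine functions has type $\mathbf d$. The polynomials need not be convex or hyperbolic, and they may vanish inside the set. Polyhedra have the empty type, and $\mathcal S^k_+$ has type $(k)$.

**Definition 1.3.** A word $j_1\dots j_L$ in the letters $1,\dots,m$ is *admissible* if each letter $j$ occurs $L_j\le d_j-1$ times. The empty word is allowed. For an admissible word put $k_j=d_j-L_j$, $a_0=1$ and
$$a_i=a_{i-1}+k_{j_i}a_{i-1}+\sum_{h<i,\ j_h=j_i}(a_{i-1}-a_h),\qquad i=1,\dots,L. \tag{1.1}$$
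We denote by $N(\mathbf d)$ the largest value of $a_L$ over all admissible words.

**Theorem 1.4.**

(a) *A unique maximizer of a linear function over a closed convex set of type $\mathbf d$ has order $N(\mathbf d)$. This applies in particular to $(P)$ if $\mathcal K$ has type $\mathbf d$.*

(b) *For every $\mathbf d$ there is a program $(P)$ with a cone of type $\mathbf d$ whose unique maximizer has no order smaller than $N(\mathbf d)$.*

(c) *We have*
$$N(d)=0!+1!+\dots+(d-1)!\qquad\text{and}\qquad \prod_{j}N(d_j)\le N(\mathbf d)\le\prod_j d_j!\,.$$

Thus polyhedra give $N=1$, and $m$ quadrics give $N=2^m$. Table 1.1 compares the case of one hypersurface with SDP.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $N(d)$ | 1 | 2 | 4 | 10 | 34 | 154 | 874 |
| $2^{d-1}$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 |

Table 1.1: The sharp bound for type $(d)$, and Sturm's bound for $\mathcal S^d_+$.

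**Example 1.5.** [A quartic with order 10] Let $C$ be the closure of the convex set of all $x\in(0,1)^4$ with
$$\frac{x_0^2}{x_1}+\frac{x_1^2}{x_2}+\frac{x_2^3}{x_1x_3}<4 .$$
The curved part of its boundary lies on the quartic $4x_1x_2x_3=x_0^2x_2x_3+x_1^3x_3+x_2^4$. The origin is the unique maximizer of $-x_3$, and the feasible curve $(t,t^2,t^4,t^{10})$ excludes every order below 10. So Sturm's bound is not a consequence of convexity and degree alone.

In Section 2 we replace the feasible set by a weighted homogeneous model. For smooth convex hypersurfaces of finite type, such a model in linear coordinates is due to Schulz [Sch91]. The study of convex sets through limits of their rescalings goes back to Benzécri [Ben60]. The main new step is in Section 3, where a Newton polygon argument shows that the weights of the model cannot be far apart. Section 4 proves Theorem 1.4, with examples that refine the chain constructions of [Kol99, Stu00]. Section 5 treats non-unique maximizers and error bounds, and Section 6 treats the dual program.

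## 2 Weighted homogeneous models

We write $\varphi\lesssim\psi$ if $\varphi\le\kappa\psi$ with a constant $\kappa$ that does not depend on the running variable, and $\varphi\asymp\psi$ if this holds in both directions. Standard convex analysis [Roc70] is used freely.

In the proofs we list the hyperplanes of Definition 1.2 as further polynomials $f_{m+1},\dots,f_M$ with $d_j=1$. The product $f_1\cdots f_M$ then vanishes on the relative boundary of $C$. Since $C$ is the closure of a union of connected components of $\{f_1\cdots f_M\ne0\}$, it is semi-algebraic. Recall that, as $t\downarrow0$ or $t\to\infty$, a semi-algebraic function of $t$ is either eventually zero or asymptotic to $\kappa t^a$ with $\kappa\neq0$ and $a\in\mathbb Q$, see [BCR98].

Convergence of closed sets is understood in the sense of Painlevé and Kuratowski.

**Lemma 2.1.** *Let closed sets $C_\nu$ converge to $C$, and let polynomials $F_\nu$ of bounded degree converge to $F$. If each $F_\nu$ vanishes on $\operatorname{bd}C_\nu$, then $F$ vanishes on $\operatorname{bd}C$.*

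*Proof.* Let $x\in\operatorname{bd}C$ and $x'\notin C$. Choose $x_\nu\in C_\nu$ with $x_\nu\to x$. For large $\nu$ we have $x'\notin C_\nu$, so $F_\nu$ has a zero on $[x_\nu,x']$. Hence $F$ has a zero on $[x,x']$. Now let $x'\to x$. $\square$

**Lemma 2.2.** *If $C$ has type $\mathbf d$, then so has every nonempty intersection of $C$ with a polyhedron, and every nonempty preimage of $C$ under an affine map.*

*Proof.* We first intersect with an affine subspace $U$. We may assume that $C$ has interior points and that $U=\operatorname{aff}(C\cap U)$. Choose $\hat x\in\operatorname{int}C$ at which no $f_j$ vanishes. The sets
$$C_s=\{u\in U\mid (1-s)u+s\hat x\in C\},\qquad 0<s<1, \tag{2.1}$$
contain $C\cap U$ and converge to it as $s\downarrow0$. For $u\in U$ write
$$f_j((1-s)u+s\hat x)=s^{m_j}\big(q_j(u)+s\,r_j(u,s)\big) \tag{2.2}$$
with polynomials $q_j\not\equiv0$ and $r_j$. Then $\deg q_j\le d_j$, and by Lemma 2.1 the product of the $q_j$ vanishes on the relative boundary of $C\cap U$.

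For a polyhedron $\Pi$, take $U=\operatorname{aff}(C\cap\Pi)$. The passage from $C\cap U$ to $C\cap\Pi$ adds only hyperplanes of $U$. For an affine preimage, intersect $C$ with the range of the map and compose the resulting polynomials with the map. $\square$

If the coordinates $x_i$ carry weights $\gamma_i$, we write $z^\Gamma$ for the map $(x_i)\mapsto(z^{\gamma_i}x_i)$, where $z>0$. We also put $z^{\Gamma-a}=z^{-a}z^\Gamma$.

**Lemma 2.3.** *Let $C\subseteq\mathbb R^n$, $n\ge1$, have type $\mathbf d$ and nonempty interior. Let $0$ be the unique minimizer of a linear function $g$ over $C$, and put $S_t=\{x\in C\mid g(x)\le t\}$. Then there are linear coordinates with $x_n=g$, weights $\gamma_i\in(0,1]$ with $\gamma_n=1$, and a closed convex set $C_0$ of type $\mathbf d$ with nonempty interior such that:*

(a) *for every linear function $\ell\neq0$ there is an $i$ with $\max_{S_t}|\ell|\asymp t^{\gamma_i}$ as $t\downarrow0$;*

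(b) *$z^\Gamma C_0=C_0$ for all $z>0$, and $C_0\cap\{g=0\}=\{0\}$.*

*Proof.* The sets $S_t$, $t>0$, are compact, have interior points and shrink to $\{0\}$. Moreover $tS_1\subseteq S_t$ for $t\le1$. Hence every $\ell\ne0$ satisfies $\max_{S_t}|\ell|\asymp t^{\gamma(\ell)}$ with a rational $\gamma(\ell)\in(0,1]$, and $\gamma(g)=1$.

The sets $\{\ell\mid\gamma(\ell)\ge a\}\cup\{0\}$ form a chain of subspaces. Choose coordinate functions $x_1,\dots,x_n$, with $x_n=g$, that include a basis of each of these subspaces. Put $\gamma_i=\gamma(x_i)$. Then
$$\gamma\Big(\sum\lambda_ix_i\Big)=\min\{\gamma_i\mid\lambda_i\ne0\},$$
which proves (a).

The compact convex sets $R_t=t^{-\Gamma}S_t$ stay bounded as $t\downarrow0$. Their support functions are semi-algebraic in $t$ and therefore converge pointwise. So $R_t$ converges to a compact convex set $R$ containing $0$. For $z\le1$, the inclusion $S_{zt}\subseteq S_t$ gives $z^\Gamma R\subseteq R$. Thus $\operatorname{span}R$ is invariant under $z^\Gamma$.

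If this span were a proper subspace, some $\ell\neq0$ involving only coordinates of one weight $\gamma$ would vanish on $R$. But
$$\max_R|\ell|=\lim_{t\downarrow0} t^{-\gamma}\max_{S_t}|\ell|>0 .$$
So $R$ has interior points.

Put $C_0=\bigcup_{z>0}z^\Gamma R$. For every $z>0$ we have
$$(t^{-\Gamma}C)\cap\{g\le z\}=z^\Gamma R_{zt}\ \longrightarrow\ z^\Gamma R\qquad(t\downarrow0).$$
Hence every point of $C_0$ is a limit of points of $t^{-\Gamma}C$. Conversely, every cluster point $x$ of such points lies in $z^\Gamma R$ for all $z>g(x)$. It follows that $t^{-\Gamma}C\to C_0$, so $C_0$ is closed and convex. Statement (b) follows as well, because $\bigcap_{z>0}z^\Gamma R=\{0\}$.

Finally, scale the polynomials $f_j\circ t^\Gamma$ to coefficient norm one and pass to a convergent subsequence. Lemma 2.1 shows that $C_0$ has type $\mathbf d$. $\square$

## 3 Gaps between the weights

Let $V$ be a coordinate space with weights $\gamma_i$. We write $V_a$ for the subspace of weight $a$, and $P_a$, $P_{\le a}$, $P_{>a}$ for the coordinate projections onto the indicated weights. A *graded cone* is a closed convex cone $K\subseteq V$ with nonempty interior such that $z^\Gamma K=K$ for all $z>0$.

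To a nonzero polynomial $f$ on $V$ we attach the function
$$T_f(a)=\max_\mu\ \sum_i\mu_i\,(a-\gamma_i)_+, \tag{3.1}$$
where $x^\mu$ runs through the monomials of $f$ and $s_+=\max(s,0)$. It is convex and piecewise linear, with slopes in $\{0,1,\dots,\deg f\}$. A *kink* is a point at which its slope jumps.

The next lemma is the central step. It finds a larger weight close to a given one, and this larger weight is a kink for one of the boundary polynomials.

**Lemma 3.1.** *Let $K$ be a graded cone, and let $f_1,\dots,f_M$ be nonzero polynomials whose product vanishes on $\operatorname{bd}K$. Put $T_j=T_{f_j}$. If $\gamma$ is a weight with $P_\gamma K\not\subseteq K$, then there are an index $j$ and a weight $b$ such that*
$$\gamma<b\le\gamma+T_j(\gamma)\qquad\text{and}\qquad b\text{ is a kink of }T_j .$$

*Proof.* Fix $v\in P_\gamma K\setminus K$. For each weight $a$, the set $Q_a=\operatorname{cl}P_{\le a}K$ is a graded cone in $P_{\le a}V$ with interior $P_{\le a}(\operatorname{int}K)$. For $u\in Q_a$ we have $P_au=\lim_{z\to\infty}z^{\Gamma-a}u$, so
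$$P_aQ_a\subseteq Q_a. \tag{3.2}$$
In particular $v\in Q_\gamma$. For the largest weight $a$ we have $Q_a=K$, which does not contain $v$. Let $b>\gamma$ be the smallest weight with $v\notin Q_b$, and let $b'\ge\gamma$ be the preceding weight. Put $Q=Q_b$. Then $v\in Q_{b'}$ and $v\notin Q$.

*Step 1: polynomials for the boundary of $Q$.* Choose $a>b$ so close to $b$ that $(b,a]$ contains no weight and that every monomial attaining the maximum $T_j(a)$ also attains $T_j(b)$. Let $f_j^*$ be the sum of the terms of $f_j$ that attain $T_j(a)$. Choose $y\in P_{>b}(\operatorname{int}K)$ such that all the polynomials
$$q_j(u)=f_j^*(u+y),\qquad u\in P_{\le b}V,$$
are nonzero. If $b$ is the largest weight, then $y=0$. By (3.1),
$$z^{T_j(a)}f_j(z^{\Gamma-a}u+y)\longrightarrow q_j(u)\qquad(z\downarrow0).$$

The sets $Q^z=\{u\in P_{\le b}V\mid z^{\Gamma-a}u+y\in K\}$ are contained in $Q$. Given $u\in\operatorname{int}Q$, choose $y'\in P_{>b}V$ and $u'\in P_{\le b}V$ such that $u+y'$ and $u'+y$ lie in $\operatorname{int}K$. Then
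$$z^{\Gamma-a}u+y=z^{\Gamma-a}\big(u+y'-z^{a-\Gamma}u'\big)+\big(u'+y-z^{\Gamma-a}y'\big),$$
and both brackets lie in $K$ for small $z$. Hence $Q^z\to Q$. By Lemma 2.1, the product $q_1\cdots q_M$ vanishes on $\operatorname{bd}Q$. In particular $Q$ is semi-algebraic.

We also note the following:
$$\text{if }q_j\text{ involves a coordinate of weight }b,\text{ then }b\text{ is a kink of }T_j. \tag{3.3}$$
Indeed, such a coordinate occurs in a monomial of $f_j^*$. The corresponding sum in (3.1) has a kink at $b$, lies below $T_j$, and equals $T_j$ at $b$.

*Step 2: the distance to the boundary in direction $v$.* For $u\in\operatorname{int}Q$ let
$$\psi(u)=\max\{s\mid u+sv\in Q\}.$$
This number is positive, and it is finite because $v\notin Q$. The function $\psi$ is semi-algebraic and positively homogeneous. It satisfies
$$\psi(u+u')\ge\psi(u)\quad(u'\in Q),\qquad \psi(z^{\Gamma-\gamma}u)=\psi(u), \tag{3.4}$$
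the latter because $z^{\Gamma-\gamma}$ preserves $Q$ and fixes $v$.

Fix $e\in\operatorname{int}Q$ and put $w=P_be$. By (3.2), $w$ lies in the interior of $Q\cap V_b$ relative to $V_b$. Let $s>0$. Since $v\in Q_{b'}$, the point $P_{\le b'}(e+sv)$ lies in $\operatorname{int}Q_{b'}=P_{\le b'}(\operatorname{int}Q)$. So $e+sv+w'\in Q$ for some $w'\in V_b$. For large $\tau$ we have $\tau w-w'\in Q$, and hence $e+sv+\tau w\in Q$.

Thus $\psi(e+\tau w)\to\infty$ as $\tau\to\infty$, and so $\psi(e+\tau w)\asymp\tau^\alpha$ for some $\alpha>0$.

For any $u\in\operatorname{int}Q$ there is $\lambda\in(0,1]$ with $u-\lambda e\in Q$ and $e-\lambda u\in Q$. By (3.4), the ratio $\psi(u+\tau w)/\psi(e+\tau w)$ then lies in $[\lambda,1/\lambda]$. Therefore the limit
$$\Psi(u)=\lim_{\tau\to\infty}\tau^{-\alpha}\psi(u+\tau w)$$
exists and is positive. From (3.4) and $z^{\Gamma-\gamma}w=z^{b-\gamma}w$ we obtain, for all $e'\in Q$,
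$$\Psi(e'+z^{\Gamma-\gamma}e)\ \ge\ \Psi(z^{\Gamma-\gamma}e)=z^{-\alpha(b-\gamma)}\,\Psi(e). \tag{3.5}$$

*Step 3: the Newton polygon.* Expand
$$q_j(u+sv+\tau w)=\sum_{(i,h)\in I_j}\beta_{jih}(u)\,s^i\tau^h,$$
where $I_j$ lists the coefficients that are not identically zero. Let $E_j\subseteq I_j$ be the set of pairs at which $\alpha i+h$ is largest. The point $u+\tau w+\psi(u+\tau w)v$ lies on $\operatorname{bd}Q$. Taking leading terms as $\tau\to\infty$, we find for each $u\in\operatorname{int}Q$ an index $j$ with
$$\sum_{(i,h)\in E_j}\beta_{jih}(u)\,\Psi(u)^i=0. \tag{3.6}$$

We use this at $u_z=e'+z^{\Gamma-\gamma}e$. We claim that $e'\in\operatorname{int}Q$ can be chosen so that, for all $j$ and all $(i,h)\in I_j$,
$$1\ \lesssim\ |\beta_{jih}(u_z)|\ \lesssim\ z^{-T_j(\gamma)}\qquad(z\downarrow0). \tag{3.7}$$
For the upper bound, note that the $r$th coordinate of $u_z$ is $O(z^{-(\gamma-\gamma_r)_+})$ and that every monomial of $\beta_{jih}$ divides a monomial of $f_j$. For the lower bound, write $\beta_{jih}(u_z)$ as a finite sum of real powers of $z$. The coefficient of $z^0$ is a polynomial in $e'$ with the same top degree part as $\beta_{jih}$. Choose $e'$ at which none of these finitely many polynomials vanishes. Then the lowest power of $z$ that occurs has exponent at most $0$, which proves (3.7).

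Fix an index $j$ for which (3.6) holds at $u_z$ along a sequence $z\downarrow0$. By (3.7), the set $E_j$ has at least two elements. Since $\alpha>0$, distinct elements of $E_j$ have distinct $h$. So $q_j$ involves a coordinate of weight $b$, and $b$ is a kink of $T_j$ by (3.3).

Distinct elements of $E_j$ also satisfy $\alpha|i-i'|=|h-h'|\ge1$. Divide (3.6) by the highest power of $\Psi(u_z)$ that occurs in it. Since $\Psi(u_z)\to\infty$ by (3.5), the bounds (3.7) give
$$1\ \lesssim\ z^{-T_j(\gamma)}\,\Psi(u_z)^{-1/\alpha}\ \lesssim\ z^{\,b-\gamma-T_j(\gamma)} .$$
Hence $b-\gamma\le T_j(\gamma)$. $\square$

The function $T_j$ has at most $d_j$ kinks, so Lemma 3.1 can be iterated only a bounded number of times.

**Proposition 3.2.** *Let $K$ be a graded cone of type $\mathbf d$ with all weights in $[0,1]$. Suppose that $K\cap V_\gamma=\{0\}$ for $0<\gamma<1$. Then every weight in $(0,1)$ lies between $1/N(\mathbf d)$ and $1-1/N(\mathbf d)$.*

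*Proof.* Since $K$ has interior points, $P_\gamma K\ne\{0\}$ for every weight $\gamma$. So Lemma 3.1 applies to every weight in $(0,1)$. Starting from such a weight $b_0$, we obtain weights $b_0<b_1<\dots<b_L=1$ and indices $j_1,\dots,j_L$ such that $b_i$ is a kink of $T_{j_i}$ and
$$b_i-b_{i-1}\le T_{j_i}(b_{i-1}).$$

Let $j$ occur $L_j$ times and put $k_j=d_j-L_j$. The slope of $T_j$ never exceeds $d_j$, and it increases by at least one at each kink. Wherever it exists, the slope at $a$ is therefore at most $k_j+\#\{h\mid j_h=j,\ b_h<a\}$. Since $T_j(0)=0$, integration gives
$$T_j(a)\le k_ja+\sum_{h:\ j_h=j}(a-b_h)_+\qquad(a\ge0).$$
Consequently
$$0<b_i-b_{i-1}\le k_{j_i}b_{i-1}+\sum_{h<i,\ j_h=j_i}(b_{i-1}-b_h). \tag{3.8}$$
At the first occurrence of a letter $j$, this shows $k_j\ge1$. So no hyperplane occurs, and the word $j_1\dots j_L$ is admissible.

The right hand side of (3.8) is a nonnegative combination of $b_0$ and the earlier increments $b_h-b_{h-1}$. Comparison with (1.1) gives, by induction, $b_i-b_{i-1}\le b_0(a_i-a_{i-1})$. Hence
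$$1=b_L\le b_0a_L\le b_0N(\mathbf d).$$

Since $K$ is a cone, it is also graded for the weights $1-\gamma_i$, and the hypotheses are unchanged. The same argument then gives $1-b_0\ge1/N(\mathbf d)$. $\square$

## 4 The largest order

From now on we write $N=N(\mathbf d)$. We first apply Proposition 3.2 to sets of nearly optimal points.

**Theorem 4.1.** *Let $C$ be a compact convex set of type $\mathbf d$. Let $g$ be an affine function with minimum $0$ on $C$, and let $S$ be its set of minimizers. If an affine function $\ell$ vanishes on $S$ but not on all of $C$, then*
$$\max\{|\ell(x)|\mid x\in C,\ g(x)\le t\}\asymp t^\gamma\qquad(t\downarrow0),$$
*where $\gamma=1$ or $1/N\le\gamma\le1-1/N$.*

*Proof.* Translate so that $0\in\operatorname{ri}S$, and put $U=\operatorname{span}S$. Write $x\in C$ as $u+y$ with $u\in U$ and $y\in U^\perp$. There is $\lambda>0$, independent of $x$, such that $-\lambda u\in S$. With $\theta=\lambda/(1+\lambda)$, the point
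$$\theta y=\theta x+(1-\theta)(-\lambda u)$$
lies in $C\cap U^\perp$. It satisfies $g(\theta y)=\theta g(x)$ and $\ell(\theta y)=\theta\ell(x)$. By Lemma 2.2 we may therefore replace $C$ by $C\cap U^\perp$. After passing to the span of this set, we are in the situation of Lemma 2.3, and $\gamma$ is one of the weights $\gamma_i$.

Add a coordinate $x_0$ of weight $0$ and put
$$K=\operatorname{cl}\{(x_0,x)\mid x_0>0,\ x/x_0\in C_0\}.$$
This is a graded cone. It has type $\mathbf d$, since its boundary is covered by the hyperplane $x_0=0$ and the zero sets of the homogenized boundary polynomials of $C_0$. A vector in $K\cap V_a$ with $0<a<1$ is a recession direction of $C_0$ on which $g$ vanishes. By Lemma 2.3(b) it is zero. So Proposition 3.2 applies. $\square$

**Corollary 4.2.** *Let $C$ be a closed convex set of type $\mathbf d$, and let $c^Tx$ attain its maximum over $C$ at $\bar x$. Let $S$ be the set of all maximizers. On every bounded subset of $C$,*
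$$\operatorname{dist}(x,\operatorname{aff}S)^N\lesssim c^T\bar x-c^Tx .$$

*Proof.* Intersect $C$ with a box that contains the bounded set and has a point of $\operatorname{ri}S$ in its interior. This changes neither the type nor $\operatorname{aff}S$. Now apply Theorem 4.1 to $g(x)=c^T\bar x-c^Tx$ and to finitely many affine functions that define $\operatorname{aff}S$. $\square$

For $S=\{\bar x\}$ this is Theorem 1.4(a). It covers $(P)$ by Lemma 2.2. The next example proves Theorem 1.4(b).

**Example 4.3.** [Programs attaining the bound] Fix an admissible word with $a_L=N$. Put $H_i=\{h\le i\mid j_h=j_i\}$ and $r_i=k_{j_i}+|H_i|$. Then (1.1) reads
$$r_ia_{i-1}=\sum_{h\in H_i}a_h. \tag{4.1}$$
For positive $x=(x_0,\dots,x_L)$ and $i=1,\dots,L$ define
$$\varphi_i(x)=\frac{x_{i-1}^{\,r_i}}{\prod_{h\in H_i}x_h}.$$
The inequality $\varphi_i(x)\le s$ is equivalent to $x_{i-1}\le(s\prod_{h\in H_i}x_h)^{1/r_i}$. The right hand side is concave in $(x,s)$, because $r_i\ge|H_i|+1$. Hence $\varphi_i$ is convex.

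Let $C$ be the closure of the open convex set
$$G=\Big\{x\in(0,1)^{L+1}\ \Big|\ \sum_{i:\ j_i=j}\varphi_i(x)<d_j\ \text{ for }j=1,\dots,m\Big\}.$$
On the curve $x_i=t^{a_i}$, $0<t<1$, every $\varphi_i$ equals 1 by (4.1). Since $L_j<d_j$, this curve lies in $G$, and so $0\in C$.

Multiplying the $j$th constraint by $\prod_{h:\,j_h=j}x_h$ gives a polynomial inequality of degree at most $k_j+L_j=d_j$. The rest of the boundary lies on the facets of the cube. Thus $C$ has type $\mathbf d$, and so has the cone generated by $\{1\}\times C$. With this cone, $C$ is the feasible set of a program $(P)$.

Every $x\in C$ satisfies $x_{i-1}^{r_i}\le d_{j_i}x_i$ for all $i$. Hence $x_L=0$ forces $x=0$, and the origin is the unique maximizer of $-x_L$. Along the curve above we have $x_L=t^N$ and $\|x\|\ge t$. So the origin has no order smaller than $N$.

*Proof of Theorem 1.4(c).* Consider a word of length $L$ in a single letter, and put $k=d-L\ge1$. By (1.1), the increments $\delta_i=a_i-a_{i-1}$ satisfy $\delta_1=k$ and $\delta_{i+1}=(k+i)\delta_i$. Hence
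$$a_L=1+\sum_{i=k}^{d-1}\frac{i!}{(k-1)!},$$
which is largest for $k=1$. This gives the formula for $N(d)$.

Concatenating optimal words for the individual letters multiplies the values $a_L$, which gives the lower bound. If $i$ is the position of the $\nu$th occurrence of the letter $j$, then (1.1) yields $a_i\le(k_j+\nu)a_{i-1}$. Thus $a_L\le\prod_j d_j!/k_j!$, which gives the upper bound. $\square$

**Remark 4.4.** Only the hypersurfaces that pass through the unique maximizer $\bar x$ need to be counted in Theorem 1.4(a). To see this, intersect $C$ with a small box around $\bar x$.

## 5 Non-unique maximizers and error bounds

Put $\Delta=\max\{1,d_1,\dots,d_m\}$. To pass from $\operatorname{aff}S$ to $S$ in Corollary 4.2, we need an auxiliary lemma. It is a Hölder version of the amenability property introduced by Lourenço [Lou21], and its proof is an estimate of Remez type.

**Lemma 5.1.** *Let $C$ have type $\mathbf d$, and let $U$ be a nonempty affine subspace with $U=\operatorname{aff}(C\cap U)$. On every bounded subset of $U$,*
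$$\operatorname{dist}(u,C\cap U)^\Delta\lesssim\operatorname{dist}(u,C).$$

*Proof.* We work in $\operatorname{aff}C$ and use the notation of (2.1) and (2.2). Let $C$ contain the ball of radius $r$ about $\hat x$. Let $\delta=\operatorname{dist}(u,C)>0$ and $\rho=\operatorname{dist}(u,C\cap U)$. Then $u\in C_s$ for $s=\delta/(\delta+r)$.

The convex set $C_s$ also contains $C\cap U$, and hence a fixed ball of $U$. Shrinking this ball towards $u$, we get a ball $W\subseteq C_s$ of radius $\varepsilon\asymp\rho$ that lies within distance $\rho/2$ of $u$. No point $u'\in W$ belongs to $C$. So for each such $u'$ there is $s'\in(0,s]$ with $(1-s')u'+s'\hat x\in\operatorname{bd}C$. By (2.2),
$$\min_j|q_j(u')|\lesssim s\lesssim\delta\qquad\text{for all }u'\in W. \tag{5.1}$$

Let $u_1$ be the centre of $W$. The polynomial $\xi\mapsto q_j(u_1+\varepsilon\xi)$ has coefficient norm $\gtrsim\varepsilon^\Delta$, as its top degree part shows. Now consider all tuples $(h_1,\dots,h_M)$ of polynomials of degree at most $\Delta$ and coefficient norm one. On this compact set, the function $\max_{\|\xi\|\le1}\min_j|h_j(\xi)|$ is continuous and positive. Hence some $u'\in W$ satisfies $\min_j|q_j(u')|\gtrsim\varepsilon^\Delta$. Together with (5.1), this gives $\rho^\Delta\lesssim\delta$. $\square$

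**Theorem 5.2.** *Under the assumptions of Corollary 4.2, on every bounded subset of $C$,*
$$\operatorname{dist}(x,S)^{\Delta N}\lesssim c^T\bar x-c^Tx .$$

*Proof.* Put $U=\operatorname{aff}S$, so that $C\cap U=S$. Let $u$ be the orthogonal projection of $x$ onto $U$. Since $\operatorname{dist}(u,C)\le\|x-u\|$, Lemma 5.1 gives $\operatorname{dist}(x,S)\lesssim\|x-u\|^{1/\Delta}$. Now apply Corollary 4.2. $\square$

**Corollary 5.3.** *Let $C_1,\dots,C_l\subseteq\mathbb R^n$ be closed convex semi-algebraic sets with a common point, and let $\mathbf d$ be the concatenation of their types. On every bounded subset of $\mathbb R^n$,*
$$\operatorname{dist}(x,C_1\cap\dots\cap C_l)^{\Delta N}\lesssim\max_i\operatorname{dist}(x,C_i).$$
*If the intersection is a single point, then $\Delta N$ can be replaced by $N$.*

*Proof.* Each $C_i$ is the intersection of finitely many halfspaces with the orthogonal cylinder over $C_i$, and this cylinder has the same type. So we may assume that each $C_i$ contains a ball of radius $r>0$, with centre $\hat x_i$. Consider the closed convex set
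$$\hat C=\{(x,s)\mid s\ge0,\ x+s\hat x_i\in(1+s)C_i\ \text{ for all }i\}.$$
It contains $(x,s)$ whenever $rs\ge\max_i\operatorname{dist}(x,C_i)$. It has type $\mathbf d$, since a boundary polynomial $f_j$ of $C_i$ yields the polynomial
$$(1+s)^{d_j}f_j\Big(\frac{x+s\hat x_i}{1+s}\Big).$$
The maximizers of $-s$ over $\hat C$ form the set $(C_1\cap\dots\cap C_l)\times\{0\}$. Apply Theorem 5.2, or Corollary 4.2 if this set is a point. $\square$

For a cone and an affine subspace, this is an error bound of the kind proved for $\mathcal S^k_+$ in [Stu00]. It holds for every closed convex semi-algebraic cone.

**Remark 5.4.** Take the set $C$ of Example 4.3 and the hyperplane $x_L=0$. This shows that the exponent $\Delta N$ in Theorem 5.2 and Corollary 5.3 cannot in general be lowered below $N$. We do not know whether the factor $\Delta$ is needed.

## 6 Order of minimizers of (D)

We finish with the dual program
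$$(D)\qquad\min\ \langle B,Y\rangle\quad\text{s.t.}\quad\langle A_i,Y\rangle=c_i\ \ (i=1,\dots,n),\quad Y\in\mathcal K^* .$$
Theorem 1.4 applies to $(D)$ with the type of $\mathcal K^*$. However, the degree of a dual hypersurface can grow exponentially with the dimension while the primal degree stays fixed. The upper bound $1-1/N$ in Theorem 4.1 allows us to use the type of $\mathcal K$ instead.

**Theorem 6.1.** *Let the closed convex cone $\mathcal K$ have type $\mathbf d$. If $(D)$ has a unique minimizer $\overline Y$, then $\overline Y$ has order $N(\mathbf d)$.*

*Proof.* Put $A_0=B$ and
$$Z_t=\{Y\in\mathcal K^*\mid |\langle A_i,Y-\overline Y\rangle|\le t\ \text{ for }i=0,\dots,n\}.$$
Since $Z_0=\{\overline Y\}$, these convex sets are compact and shrink to $\overline Y$. Fix a vector $E$ and let
$$\omega(t)=\max_{Y\in Z_t}\langle E,Y-\overline Y\rangle .$$
Then $\omega(t)\to0$ as $t\downarrow0$. It suffices to prove $\omega(t)\lesssim t^{1/N}$, because $E$ can run through a basis and its negative.

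Write $X(\lambda,s)=\sum_{i=0}^n\lambda_iA_i-sE$, and consider
$$C=\{(\lambda,s)\mid\|\lambda\|_1\le1,\ 0\le s\le1,\ X(\lambda,s)\in\mathcal K\},\qquad g(\lambda,s)=\langle X(\lambda,s),\overline Y\rangle .$$
The set $C$ is compact, and it has type $\mathbf d$ by Lemma 2.2. The function $g$ has minimum $0$ on $C$. Let $\sigma(t)$ be the largest value of $s$ on $C\cap\{g\le t\}$.

For $(\lambda,s)\in C$ and $Y\in Z_t$ we have
$$0\le\langle X(\lambda,s),Y\rangle\le g(\lambda,s)+t-s\langle E,Y-\overline Y\rangle .$$
Therefore
$$\sigma(t)\,\omega(t)\le2t. \tag{6.1}$$

For $t>0$, the point $\overline Y$ satisfies the inequalities defining $Z_t$ strictly. So Lagrange duality gives
$$\omega(t)=\inf\{g(\lambda,1)+t\|\lambda\|_1\mid X(\lambda,1)\in\mathcal K\}.$$
As $\omega(t)\to0$, there are vectors $\lambda$ with $X(\lambda,1)\in\mathcal K$ for which $g(\lambda,1)$ is arbitrarily small. Rescaling them, we obtain points of $C$ with $s>0$ and $g/s$ arbitrarily small. Thus $\sigma(t)$ is not $O(t)$.

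If $s>0$ at some minimizer of $g$, then $\sigma(t)\gtrsim1$. Otherwise Theorem 4.1 applies to $\ell=s$, and the case $\gamma=1$ has just been excluded. In both cases $\sigma(t)\gtrsim t^{1-1/N}$, and (6.1) gives $\omega(t)\lesssim t^{1/N}$. $\square$
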